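# One Extra Observation: Discovering Arbitrarily Correlated Relevant Sources under Smoothed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker may consult $B$ of $D$ finite-valued information sources before each of $N$ decisions. The expected rewards depend on $R$ unknown sources. Atan and van der Schaar gave a regret bound that is linear in $D$ and logarithmic in $N$ for independent sources with marginal relevance gaps, and left correlated sources open. We solve the correlated problem for smoothed rewards. The joint law of the sources is arbitrary and unknown, and the entries of the reward table are drawn independently from bounded unimodal densities.

Fix $R$, the alphabet size, the number of actions, the density bound and the confidence level. With $B=R+1$, our policy has regret $D\,\mathrm{polylog}(DN)$ with high probability over the table and the run. No relevance gap or minimum probability is assumed. The exponent of the logarithm is $2^{O(R)}$.

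The budget is the smallest possible: with $B=R$ and $N\ge D\ge 2R$, every policy has regret $\Omega(\sqrt{DN})$ with constant probability on some smoothed instance. For long horizons the factor $D$ is also necessary, and without smoothing the regret can be of order $D^R$. Finally, under smoothing, $B=R$ still suffices to reach any fixed accuracy in $D\,\mathrm{polylog}(D)$ rounds.

## I. Introduction

A clinician who can order only a few tests has two things to learn: which tests matter, and which treatment each result calls for. [Atan and van der Schaar, n.d.] modelled this as a bandit problem. Their algorithm scores each source by its marginal effect on the reward, which avoids a search over all $\binom DR$ sets of sources. The score relies on the sources being independent. Real tests are correlated, and a redundant test can have a larger marginal effect than a relevant one. They closed their paper by asking for a relevance metric that handles this case.

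We show that regret linear in $D$ and polylogarithmic in $N$ is possible under arbitrary dependence. Two changes to the model are needed, and neither can be dropped. The reward table is slightly random, and the decision maker may observe one more source than is relevant.

Our results, for fixed $R$, alphabet size, number of actions, smoothing level and confidence level, are as follows.

- For smoothed rewards and any source law, the policy RS-SC (Relevant Source Search and Challenge) observes $R+1$ sources per round and has regret $D\,\mathrm{polylog}(DN)$ with high probability (Theorem 1).
- With $R$ observations, smoothed instances force regret $\Omega(\sqrt{DN})$ when $N\ge D\ge2R$. With any fixed budget and large $D$ they force $\Omega(\min(N,D))$. Without smoothing this becomes $\Omega(\min(N,D^R))$, even when the marginal relevance gaps are constant (Theorem 2).
- For smoothed rewards, $R$ observations suffice to find an $\epsilon$-optimal decision rule in $D\,\mathrm{poly}(\ln D,1/\epsilon)$ rounds, with high probability (Theorem 3).

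The proof has to overcome three obstacles. First, a random table rules out cancellations only for sets of sources fixed in advance, whereas a learner chooses its sets after seeing rewards. We use a relevance metric whose derivative with respect to the table can be controlled. Second, polylogarithmic regret requires halving an error probability $\rho$ at a cost that does not grow as $\rho\to0$. We achieve this by replacing one source at a time with a near-copy. Third, two disjoint sets of $R$ sources may carry almost the same information, and with budget $R+1$ they cannot be observed together. We separate them by using one set to simulate nearby reward tables and rerunning the search that produced the other.

## II. Related Work

The closest work is [Atan and van der Schaar, n.d.], whose protocol we use. Its bounds require independent sources and depend on the inverse marginal gaps. [Atan and van der Schaar, 2016] allow dependent sources and observation costs. Their regret grows as $\sqrt N$ times a polynomial in the number of observable subsets. [Tekin and van der Schaar, 2014] and [Turgay et al., 2019] learn relevance in contextual bandits, but observe every source. We know of no earlier bound that is linear in $D$ and polylogarithmic in $N$ for dependent sources, nonlinear rewards and a bounded budget.

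Learning from a few attributes per example goes back to [Ben-David and Dichterman, 1998]. For linear prediction see [Cesa-Bianchi et al., 2011] and [Foster et al., 2016]. The latter also uses a budget slightly above the sparsity.

Smoothed analysis is due to [Spielman and Teng, 2004]. [Blum and Langley, 1997] noted that random functions of a few variables are easy to learn under the uniform distribution. [Kalai et al., 2009] and [Chandrasekaran and Klivans, 2025] learn worst-case targets from fully observed examples by perturbing a product distribution or a Markov random field. We perturb the target and leave the distribution arbitrary.

Several of our tools are borrowed. The relevance metric is an entropy-regularized form of multiple kernel learning [Lanckriet et al., 2004]. Differentiating a regularized fit follows work on the degrees of freedom of the lasso [Zou et al., 2007]. We also use Maurey's sampling argument [Pisier, 1981], barycentric spanners [Awerbuch and Kleinberg, 2008] and the exponential mechanism [McSherry and Talwar, 2007]. The random order and radius of [Calinescu et al., 2005] make our choices independent of the rewards, in the spirit of [Impagliazzo et al., 2022].

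## III. Problem Formulation

### A. Preliminaries

The information vector $x\in[M]^D$, with $M\ge2$, has an unknown law $\mathbb D$. There are $K$ actions, with rewards $y_a\in[0,1]$. In round $n$ a fresh independent copy of $(x,y_1,\dots,y_K)$ is drawn. The decision maker selects a set $\mathcal O_n$ of at most $B$ sources and sees their values. It then takes an action $a_n$ and sees that action's reward.

A *tuple* is an element $S\in[D]^R$, and $x_S\in[M]^R$ is its vector of values. We write $m=M^R$ and $e_{j,b}=\mathbb I(x_j=b)$.

### B. Assumptions

**Assumption 1.** *There are a tuple $u$ and a table $(f_a(w))_{a\in[K],\,w\in[M]^R}$ such that $\mathbb E(y_a\mid x)=f_a(z)$, where $z=x_u$.*

**Assumption 2.** *After $\mathbb D$ and $u$ are fixed, the entries $f_a(w)$ are drawn once, independently. Each has a unimodal density on $[0,1]$ that is bounded by $1/\sigma$.*

For example, one may add independent uniform noise of width $\sigma$ to any table, provided the entries stay in $[0,1]$. The policy knows $D,R,M,K,\sigma,N$ and a confidence parameter $\delta\in(0,1)$. It does not know the densities.

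**Remark 1.** *Nothing is assumed about $\mathbb D$. Sources may be copies or functions of one another, so $u$ need not be identifiable. Repeated indices in $u$ cover the case of fewer than $R$ relevant sources.*

### C. Problem Definition

Let $\mathcal H_{n-1}$ be the history before round $n$, including the policy's randomization. The regret is the random variable

$$\mathrm{Reg}_N=\sum_{n=1}^N\mathbb E\Big[\max_af_a(z_n)-f_{a_n}(z_n)\,\Big|\,\text{table},\mathcal H_{n-1},\mathcal O_n\Big].$$

In the upper bounds, $O(\cdot)$ hides constants that depend only on $K,M,R,\sigma,\delta$. Put $\Lambda=1+\ln(DMN)$. We write $\mathrm{pl}(t)$ for any quantity that is $O((\Lambda t)^{C^R})$ with $C$ an absolute constant. A composition of two such bounds has the same form.

## IV. Search and Challenge for Relevance Discovery

### A. Codes, Anchors and Probes

Discovery uses action 1 only, so we write $y=y_1$ and $f=f_1$. Divide $[0,1]$ into bins of width

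$$\Delta=1/\lceil16(Km)^2/(\sigma\delta)\rceil,$$

and let $q^*$ be the midpoint of the bin containing $f(z)$.

A *code* is an injective map $\psi$ from $[M]^R$ to the midpoints. There are $O(1)$ codes. Put $z^\psi=\psi^{-1}(q^*)$, where $\psi^{-1}$ returns dummy symbols outside the range of $\psi$. The *true code* $\psi^*$ rounds $f$ to midpoints, so $z^{\psi^*}=z$. Other codes describe other encodings of the same information, such as $(z_1,z_1\oplus z_2)$.

The policy runs in epochs with scales $\rho=1,\frac12,\frac14,\dots$. Within an epoch, define

$$\mathbb E_\rho=\mathbb E/(4R\rho),\qquad \mathbb P_\rho=\mathbb P/(4R\rho),\qquad \langle g,g'\rangle=\mathbb E_\rho[gg'].$$

A tuple $c$ is an *anchor* for $\psi$ if $\mathbb P(x_{c_i}\ne z_i^\psi)\le2\rho$ for all $i$. A tuple $S$ is *near* $c$ if $\mathbb P(x_{S_i}\ne x_{c_i})\le4\rho$ for all $i$. Let $\mathrm{err}(S)$ be the least probability of error in predicting $z$ from $x_S$. Table I defines the statistics attached to a code $\psi$, its anchor $c$ and a response $Y$.

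| Symbol | Definition |
|---|---|
| $\Pi$ | conditional expectation given $x_c$ |
| $c^{i\to j}$ | $c$ with its $i$th source replaced by $j$ |
| $g^i_{j,b}$ | $e_{j,b}-e_{c_i,b}$ |
| $\phi_{j,b}$ | $(I-\Pi)e_{j,b}=(I-\Pi)g^i_{j,b}$ |
| $\nu_Y(S,v)$ | $\mathbb E_\rho[Y(\mathbb I(x_S=v)-\mathbb I(x_c=v))]$ |
| $\mathrm{Risk}_Y(S)$ | $\sum_v[\psi(v)^2\nu_1(S,v)-2\psi(v)\nu_Y(S,v)]$ |
| $\mathrm{Rel}_Y(S;j,b)$ | $\mathbb E_\rho[(Y-\mathbb E(Y\mid x_S))e_{j,b}]$ |
| $d(S,S')$ | $\max_i\mathbb P_\rho(x_{S_i}\ne x_{S'_i})$ |

TABLE I: Statistics. A table $f'$ used as a subscript stands for $Y=f'(z)$.

Up to a term that does not depend on $S$, $\mathrm{Risk}_Y(S)$ equals $\mathbb E_\rho(Y-\psi(x_S))^2$. The responses $y$ and $f(z)$ give the same statistics.

Every round belongs to a *probe*. A probe is specified by a tuple $S$, one more source $j$, a function $g(x_S,x_j)\in[-1,1]$ and an accuracy $\tau\le\Delta^2/4$. Let $n_0=\lceil C_1\Lambda\tau^{-2}\rceil$ for a large constant $C_1$, and let $n_1=\lceil2Kn_0/(\tau\rho)\rceil$. The probe observes $(x_S,x_j)$ for $2n_1$ rounds.

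- In the first half, it cycles through the actions on the first $Kn_0$ visits to each value of $x_S$. On later visits it plays the action with the best average on those first visits.
- In the second half, it plays action 1 when $g\ne0$. Otherwise it plays the learned action, or any action if none was learned.

A probe is *valid* if $\mathrm{err}(S)\le6R\rho$ and $\mathbb P(g\ne0)\le12R\rho$.

### B. The Relevance Metric

Given vectors $\phi_1,\dots,\phi_J$, a target $F$ and $L\ge1$, define

$$r(F)=\arg\min_r\Big\{\tfrac12\|r-F\|^2+\tfrac12\ln\Big(\tfrac1J\sum_le^{L\langle r,\phi_l\rangle^2}\Big)\Big\},\qquad \mu_l\propto e^{L\langle r(F),\phi_l\rangle^2}.\tag{1}$$

The probability vector $\mu$ is our relevance metric. It scores each source against a residual that is fitted to all the sources jointly.

### C. The Search Procedure

SEARCH$(\psi,c,Y,\epsilon)$, for $\epsilon\le1/2$, looks for a good tuple near $c$. Its parameters are

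$$\gamma=\frac{\ln(D^R/\epsilon)}{\Delta^3\epsilon},\qquad \epsilon_1=\frac\epsilon\gamma,\qquad L_i=\frac{\Lambda}{\epsilon^2\epsilon_i^4},\qquad T_i=\lceil6\Lambda L_i\rceil,$$

$$A_i=(m+1)(1+\sqrt{T_i}),\qquad \epsilon_{i+1}=\epsilon_i/A_i.$$

For each position $i=1,\dots,R$ it performs four steps.

**S1.** Let $\mathcal N_i$ be the set of sources $j$ whose estimated $\mathbb P(x_j\ne x_{c_i})$ is at most $3\rho$.

**S2.** Apply (1) with $L=L_i$, the vectors $\{\phi_{j,b}:j\in\mathcal N_i,\ b\in[M]\}$ and $F=(I-\Pi)\mathbb E(Y\mid x)$. Draw $T_i$ pairs $(j_t,b_t)$ from $\mu$, using the sampler of Lemma 5.

**S3.** For each $j\in\mathcal N_i$ and each $b$, minimize the estimate of
$$\Big\|\phi_{j,b}-\sum_t\alpha_t\phi_{j_t,b_t}\Big\|^2+|\alpha|_2^2$$
over $|\alpha|_2\le1$. Call $j$ a *candidate* for position $i$ if the minimum is at most $2\epsilon_i^2$ for every $b$.

**S4.** For each candidate $j$ and each $b$, use the minimizer from S3 to define $\xi_{j,b}=g^i_{j,b}-\sum_t\alpha_tg^i_{j_t,b_t}$. Estimate $\Pi\xi_{j,b}$ by a vector $\pi_{j,b}\in\mathbb R^m$, in the basis of normalized indicators of the values of $x_c$. Among these vectors choose a basis $(\pi_l)$ of their span with maximum volume. By Cramer's rule, $\pi_{j,b}=\sum_l\lambda_l\pi_l$ with $|\lambda_l|\le1$. Put
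$$\hat g^i_{j,b}=\sum_t\alpha_tg^i_{j_t,b_t}+\sum_l\lambda_l\xi_l.$$

The sources drawn in S2, those of the basis in S4, and $c_i$ are called *listed* for position $i$. The procedure ends with one more step.

**S5.** Measure $\nu_1$ and $\nu_Y$ on all tuples $c^{i\to j}$ with $j\in\mathcal N_i$, and on all tuples of listed sources. From these values estimate $\mathrm{Risk}_Y(S)$ for every tuple $S$ of candidates, as in the proof of Lemma 6. Output such a tuple with probability proportional to $\exp(-\gamma\,\widehat{\mathrm{Risk}}_Y(S))$.

Every statistic is measured on fresh rounds, to the accuracy $\tau(\epsilon)$ given by Lemma 6. The response enters only through the *response statistics* $\mathbb E_\rho[Y\phi_{j,b}]=\langle F,\phi_{j,b}\rangle$ and $\nu_Y(S,v)$.

### D. The Policy

For small constants $c_1,c_2>0$, set

$$\eta=\frac{c_1}\Lambda,\quad \zeta=\frac\eta\Lambda,\quad \zeta'=c_2\zeta,\quad k_0=\Big\lceil\frac1\eta\Big\rceil,\quad s=\frac{\eta\Delta^3}{k_0Rm},\quad \epsilon=\frac{\Delta^3s\zeta'}{40R}.$$

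Between epochs RS-SC keeps only a tuple $U$ and an estimate $\hat q(x_U)$ of $q^*$. Both start out arbitrary. Figure 1 describes one epoch.

> 1. **Anchor.** Draw a random order of the sources and a uniform $\theta\in[\rho,2\rho]$. Probe $U$ together with each source. For each code $\psi$ and position $i$, let $c_i^\psi$ be the first $j$ whose estimated $\mathbb P(x_j\ne\psi^{-1}(\hat q)_i)$ is at most $\theta$. Call $\psi$ *live* if all $R$ such sources exist.
> 2. **Search.** For each live $\psi$, let $W^\psi=\text{SEARCH}(\psi,c^\psi,y,\epsilon)$ and $V^\psi=\text{SEARCH}(\psi,c^\psi,y,\tau(\epsilon))$.
> 3. **Challenge.** For all live $\psi,\psi'$, all $i,b$ and all integers $0<|k|\le k_0$, run $\text{SEARCH}(\psi,c^\psi,y+ks\,e_{V_i^{\psi'},b},\epsilon)$. The outputs are the *challengers* of $\psi$.
> 4. **Test.** Using estimates of accuracy $\epsilon/4$, accept a live $\psi$ if both of the following hold:
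>    - $|\widehat{\mathrm{Rel}}_y(W^\psi;V_i^{\psi'},b)|\le3\epsilon$ for all live $\psi'$ and all $i,b$;
>    - $\widehat{\mathrm{Risk}}_y(W')-\widehat{\mathrm{Risk}}_y(W^\psi)\ge2\Delta^3\hat d(W',W^\psi)-3\epsilon$ for every challenger $W'$ of $\psi$.
> 5. **Decode.** If some $\psi$ is accepted, set $U=W^\psi$ for one such code. Probe $U$ with accuracy $\zeta'$. Let $\hat q(v)$ be the midpoint of the bin containing the estimate of $\mathbb E(y\mid x_U=v)$.

Fig. 1: One epoch of RS-SC

## V. Analysis of RS-SC

### A. Preliminaries

The *core* of a bin consists of its points at distance at least $\Delta^2$ from both ends. The table is *regular* if its entries lie in the cores of distinct bins, and each entry lies in a core to which its own law gives probability at least $\Delta^2$.

**Lemma 1.** *The table is regular with probability at least $1-\delta/4$. Given regularity and the bins of all entries, the entries are independent, with unimodal densities bounded by $\Delta^{-3}$.*

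*Proof.* Two entries share a bin with probability at most $\Delta/\sigma$. An entry misses the cores with probability at most $2\Delta/\sigma$. It lies in a core of probability below $\Delta^2$ with probability at most $\Delta$. The union of these events has probability at most $4(Km)^2\Delta/\sigma\le\delta/4$. The conditioning restricts each density to an interval and bounds it by $1/(\sigma\Delta^2)\le\Delta^{-3}$. □

In the upper bounds we condition on this information from now on. Then $\psi^*$ is a fixed code, and $q^*$ and every $z^\psi$ are fixed functions of $x$. Since $q^*$ determines $z$, an anchor has $\mathrm{err}(c)\le2R\rho$, and a tuple near it has $\mathrm{err}(S)\le6R\rho$.

Replacing the correct midpoint by another one raises the squared distance to $f(w)$ by an amount between $2\Delta^3$ and $1$. So, for the true code,

$$2\Delta^3\,\mathbb P_\rho(x_S\ne z)\le\mathrm{Risk}_f(S)-\mathrm{Risk}_f(u)\le\mathbb P_\rho(x_S\ne z).\tag{2}$$

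**Lemma 2.** *A valid probe has expected regret $O(\Lambda\tau^{-3})$. With probability at least $1-\delta/(4N)$ it estimates*

*(i) each $p=\mathbb P(x_S=v,x_j=b)$ to within $\tau\max(\rho,p)$;*

*(ii) $\mathbb E(y\mid x_S=v)$ to within $\tau$, whenever $\mathbb P(x_S=v)\ge\tau\rho$;*

*(iii) $\mathbb E_\rho[yg]$ to within $\tau$.*

*Proof.* Bernstein's inequality gives (i). It also gives (iii), because $yg$ has variance $O(\rho)$. By the Chernoff bound, every value of probability at least $\tau\rho$ is visited $Kn_0$ times in the first half. By Hoeffding's inequality, all completed action averages are accurate to $\tau$. This gives (ii).

Call $v$ *clean* if, given $x_S=v$, the variable $z$ equals its mode with probability at least $1-\Delta^2/4$. The other values have total probability at most $4\,\mathrm{err}(S)/\Delta^2$. At a clean value, the averages are within $\Delta^2/2$ of the table entries of the mode. They therefore identify its best action and its bin. Hence the learned action and the learned bin are correct except with probability

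$$(1+4\Delta^{-2})\,\mathrm{err}(S)+m\tau\rho.\tag{3}$$

The expected regret is at most $Kmn_0+O(n_1\rho)+1$, where the last term covers the failure event up to round $N$. □

At most $N$ probes start by round $N$. We may therefore analyze a corrected process, in which every inaccurate estimate of a valid probe is replaced by its exact value. It agrees with the real process up to round $N$ except with probability $\delta/4$. Given the specification of a probe, the law of its corrected output (i) does not depend on the table.

**Lemma 3.** *Let $c$ be an anchor for $\psi$, and let $S,S',c^{i\to j},c^{i\to j'}$ be near $c$. Let $e=e_{V_{i'},b''}$, where $V$ is near an anchor for some code $\psi'$. Let $Y\in\{1,y,e\}$. Each of*

$$\nu_Y(S,v),\quad \mathbb E_\rho[Y\phi_{j,b}],\quad \Pi g^i_{j,b},\quad \langle\phi_{j,b},\phi_{j',b'}\rangle,\quad d(S,S'),\quad \mathrm{Rel}_y(S;V_{i'},b'')$$

*can be estimated to within $O(\tau^{1/4})$ by $O(1)$ valid probes of accuracy $\tau$. Those that do not involve $y$ use only output (i).*

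*Proof.* Output (i) gives $\mathbb E_\rho g$ to within $O(\tau)$ for any bounded $g(x_S,x_j)$ with $\mathbb P(g\ne0)=O(\rho)$. This covers $d(S,S')$.

For $\nu_1$ and $\nu_y$, change $c$ into $S$ one position at a time. Two consecutive tuples involve at most $R+1$ sources, both are near $c$, and their indicators differ with probability at most $4\rho$.

Next put $\chi(v)=\mathbb I\big((\psi')^{-1}(\psi(v))_{i'}=b''\big)$. If $x_S=z^\psi$ and $x_{V_{i'}}=z^{\psi'}_{i'}$, then $e=\chi(x_S)$. So $\mathbb P(e\ne\chi(x_S))\le12R\rho$, and the same holds for $c$. We have

$$\nu_e(S,v)=\chi(v)\nu_1(S,v)+\mathbb E_\rho[(e-\chi(x_S))\mathbb I(x_S=v)]-\mathbb E_\rho[(e-\chi(x_c))\mathbb I(x_c=v)],$$

$$\mathrm{Rel}_y(S;V_{i'},b'')=\mathbb E_\rho[(y-\mathbb E(y\mid x_S))(e-\chi(x_S))],$$

$$\mathbb E_\rho[Y\phi_{j,b}]=\sum_{v:\,v_i=b}\nu_Y(c^{i\to j},v)-\sum_v\mathbb E(Y\mid x_c=v)\,\mathbb E_\rho[g^i_{j,b}\mathbb I(x_c=v)].$$

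The coordinates of $\Pi g^i_{j,b}$ are $\mathbb E_\rho[g^i_{j,b}\mathbb I(x_c=v)]/\mathbb P_\rho(x_c=v)^{1/2}$.

In these coordinates, and in the terms that contain a conditional mean, drop the values $v$ whose estimated $\mathbb P_\rho$-mass is below $\sqrt\tau$. This costs $O(\tau^{1/4})$. For the remaining values, the masses have relative error $O(\sqrt\tau)$ and the conditional means have error $O(\sqrt\tau)$.

Finally, $\langle\phi_{j,b},\phi_{j',b'}\rangle=\langle g^i_{j,b},g^i_{j',b'}\rangle-\langle\Pi g^i_{j,b},\Pi g^i_{j',b'}\rangle$. For $b\ne b'$ the first term equals

$$\mathbb P_\rho(x_j=b,x_{j'}=b')-\mathbb P_\rho(x_j=b,x_{c_i}=b')-\mathbb P_\rho(x_{c_i}=b,x_{j'}=b').$$

Each event has probability $O(\rho)$, and is seen by probing $c$ or $c^{i\to j}$ with one more source. The case $b=b'$ follows from $\sum_{b'}g^i_{j',b'}=0$. □

### B. Analysis of the Search Procedure

The next lemma shows that a small sample from $\mu$ nearly spans any fixed relevant vector, even though $\mu$ depends on the table.

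**Lemma 4.** *Let $\phi_1,\dots,\phi_J$ be fixed vectors of norm at most 1, with $1+\ln J\le\Lambda$. Let $F=\mathcal Tf$, where $\mathcal T$ is a fixed linear map and $\|\mathcal Tf'\|\le1$ for all $f'\in[0,1]^m$. Suppose that one of the vectors, $\phi$, equals $\mathcal Th$ for some $h\in\{0,1\}^m$. Draw $T\ge6\Lambda L$ indices $l_t$ independently from $\mu$. Then, over the table and the draws,*

$$\mathbb E\min_\alpha\Big\{\Big\|\phi-\sum_t\alpha_t\phi_{l_t}\Big\|^2+|\alpha|_2^2\Big\}\le2m\Delta^{-3}\sqrt{\Lambda/L}.$$

*Proof.* The objective in (1) is at most $1/2$ at $r=0$. Hence $r=r(F)$ satisfies

$$L\langle r,\phi_l\rangle^2\le\Lambda\quad\text{for all }l.\tag{4}$$

Let $\Gamma$ be the logarithmic term in (1). Put $\Sigma=\sum_l\mu_l\,\phi_l\otimes\phi_l$ and $L'=3\Lambda L$. By (4),

$$\nabla^2\Gamma(r)=L\Sigma+2L^2\,\mathrm{Cov}_\mu(\langle r,\phi_l\rangle\phi_l)\preceq L'\Sigma.$$

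Since $r+\nabla\Gamma(r)=F$, the Jacobian of $r(F)$ is $(I+\nabla^2\Gamma)^{-1}\succeq(I+L'\Sigma)^{-1}$. Put $p=(I+L'\Sigma)^{-1}\phi$ and $G(f)=\langle\phi,r(\mathcal Tf)\rangle$. The derivative of $G$ in direction $h$ then satisfies $\partial_hG\ge\langle\phi,p\rangle$.

By (4), $|G|\le\sqrt{\Lambda/L}$ on $[0,1]^m$. A unimodal density bounded by $\Delta^{-3}$ is the integral, over heights in $[0,\Delta^{-3}]$, of indicators of intervals. Integrating over these intervals shows that each partial derivative of $G$ has mean at most $2\Delta^{-3}\sqrt{\Lambda/L}$. Therefore

$$\mathbb E\langle\phi,p\rangle\le2m\Delta^{-3}\sqrt{\Lambda/L}.$$

Now fix the table and take $\alpha_t=L'\langle p,\phi_{l_t}\rangle/T$. The sum $\sum_t\alpha_t\phi_{l_t}$ has mean $L'\Sigma p=\phi-p$. Its total variance and $\mathbb E|\alpha|_2^2$ are each at most $L'^2\langle p,\Sigma p\rangle/T$. As $T\ge2L'$, the expected objective is at most $\|p\|^2+L'\langle p,\Sigma p\rangle=\langle\phi,p\rangle$. □

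**Lemma 5.** *There is a sampler that requests the $J$ values $\langle F,\phi_l\rangle$ and at most $J\,\mathrm{poly}(LT/\epsilon)$ values $\langle\phi_l,\phi_{l'}\rangle$, and returns $T$ indices. If $\|F\|,\|\phi_l\|\le1$ and all answers are accurate to $1/\mathrm{poly}(LT/\epsilon)$, its law is within total variation distance $\epsilon$ of $\mu^{\otimes T}$.*

*Proof.* Let $r^*=r(F)$. Comparison with $r=0$ gives $\|F-r^*\|\le1$. On the unit ball around $r^*$ we have $\|r\|\le3$. There the Hessian of the objective lies between $I$ and $\beta I$, with $\beta=20L^2$.

Run gradient descent from $r_0=F$ with step $1/\beta$. The gradient is

$$r-F+L\sum_l\mu_l(r)\langle r,\phi_l\rangle\phi_l,\qquad \mu_l(r)\propto e^{L\langle r,\phi_l\rangle^2}.$$

Use estimated inner products, clipped to $[-3,3]$. Replace the sum by an average over $T'$ indices drawn from the estimated weights.

Each iterate has the form $F-\sum_l\omega_l\phi_l$ with $|\omega|_1\le3L$, and each step adds at most $T'$ nonzero coefficients. So $JT'$ new answers of accuracy $\tau$ per step give all the values $\langle r_k,\phi_l\rangle$ to within $4L\tau$. The gradient error is $O(L^3\tau)$ plus a sampling error with second moment at most $9L^2/T'$.

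While the gradient errors are at most $\kappa\le1$,

$$\|r_{k+1}-r^*\|\le(1-1/\beta)\|r_k-r^*\|+\kappa/\beta.$$

The iterates thus stay in the ball, and come within $2\kappa$ of $r^*$ after $\lceil\beta\ln(1/\kappa)\rceil$ steps. Drawing $T$ indices from the final weights has total variation error $O(T(L\kappa+L^2\tau))$. Take $\kappa$ to be a small multiple of $\epsilon/(LT)$. By Chebyshev's inequality, polynomially large $T'$ and $1/\tau$ keep all gradient errors below $\kappa$ with probability at least $1-\epsilon/2$. □

**Lemma 6.** *Fix an anchor $c$ for $\psi$. There is $\tau(\epsilon)\le\epsilon$, with $1/\tau(\epsilon)=\mathrm{pl}(1/\epsilon)$, for which SEARCH measures $D\,\mathrm{pl}(1/\epsilon)$ statistics and returns a tuple near $c$. Moreover, there is a family of laws $\mathcal W(f')$ on tuples, indexed by $f'\in[0,1]^m$ and not depending on the realized table, with two properties.*

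*(a) If the response statistics supplied are within $2\tau(\epsilon)$ of those of $f'$, then the law of the output is within total variation distance $O(\epsilon)$ of $\mathcal W(f')$.*

*(b) If $\psi=\psi^*$ and $W\sim\mathcal W(f)$, then $\mathbb P_\rho(x_W\ne z)\le\epsilon$ with probability $1-O(\epsilon)$ over $f$ and $W$.*

*Proof.* We have $1/\epsilon_{i+1}=O(\Lambda\epsilon^{-1}\epsilon_i^{-3})$, so all the parameters are $\mathrm{pl}(1/\epsilon)$. With Lemma 5, this gives the number of statistics. Choose $\tau(\epsilon)\le\epsilon_{R+1}$ small enough that Lemma 5 applies to answers of accuracy $2\tau(\epsilon)$, and that the following hold:

- $\mathcal N_i$ contains every $j$ with $\mathbb P(x_j\ne x_{c_i})\le2\rho$, and no $j$ for which this probability exceeds $4\rho$;
- the objective in S3 is accurate to $\epsilon_i^2$ on the unit ball;
- each $\pi_{j,b}$ is accurate to $\epsilon_i$.

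The output is then near $c$. Each $c_i$ is a candidate, because $\phi_{c_i,b}=0$.

For a candidate, $\|(I-\Pi)\xi_{j,b}\|\le2\epsilon_i$. Identifying $\pi_{j,b}$ with the function it represents, we get $\|\xi_{j,b}-\pi_{j,b}\|\le3\epsilon_i$. Hence

$$\|g^i_{j,b}-\hat g^i_{j,b}\|=\Big\|\xi_{j,b}-\sum_l\lambda_l\xi_l\Big\|\le3(m+1)\epsilon_i.$$

Also, $\hat g^i_{j,b}$ is a combination of the functions $g^i$ of listed sources, with coefficients of total absolute value at most $A_i$. Each $g^i$ has both norm and supremum norm at most 1. For $\hat g^i_{j,b}$, both are therefore at most $A_i$.

We now estimate the risks in S5. For a tuple $S$ of candidates,

$$\mathbb I(x_S=v)-\mathbb I(x_c=v)=\sum_{\emptyset\ne H\subseteq[R]}\ \prod_{i\in H}g^i_{S_i,v_i}\prod_{i\notin H}e_{c_i,v_i}.\tag{5}$$

The terms with $|H|=1$ give the statistics of the tuples $c^{i\to S_i}$, which are measured directly.

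In a term with $|H|\ge2$, replace each $g^i$ by $\hat g^i$, in increasing order of $i$. At step $i$, apply Cauchy–Schwarz to $g^i-\hat g^i$ and one other factor indexed by $H$. Bound the remaining factors by their supremum norms. The change in $\mathbb E_\rho|\cdot|$ is at most

$$3(m+1)\epsilon_iA_1\cdots A_{i-1}=O(\epsilon_1).$$

Expand the new product into products of functions $g^i$ of listed sources, and then expand each $g^i$. Each such product becomes a signed sum of indicators $\mathbb I(x_{S'}=v')$, with a common $v'$, listed tuples $S'$, and signs that sum to zero. Its $\mathbb E_\rho$-correlation with $Y$ is thus a signed sum of measured values $\nu_Y(S',v')$. The measurement errors add $O(\tau(\epsilon)A_1\cdots A_R)=O(\epsilon_1)$. So, under the hypothesis of (a), $\mathrm{Risk}_{f'}(S)$ is estimated to within $O(\epsilon_1)$ for all tuples of candidates at once.

Define $\mathcal W(f')$ as the law of the output when S2 samples exactly, with $F=(I-\Pi)f'(z)$, and S5 uses the exact values $\mathrm{Risk}_{f'}$. Steps S1, S3 and S4 use only output (i) of their probes, so this law does not depend on the realized table. We have $\|F\|^2\le\mathrm{err}(c)/(4R\rho)\le1$. By Lemma 5, the approximate sampling changes the law by at most $R\epsilon$. The risk errors change the final probabilities by factors $e^{O(\gamma\epsilon_1)}=e^{O(\epsilon)}$. This proves (a).

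For (b), condition on the sets $\mathcal N_i$. They are independent of $f$, and $u_i\in\mathcal N_i$. Apply Lemma 4 with $\mathcal Tf=(I-\Pi)f(z)$ and $h(w)=\mathbb I(w_i=b)$, so that $\mathcal Th=\phi_{u_i,b}$. By Markov's inequality and the choice of $L_i$, the exact minimum for $(u_i,b)$ is at most $\epsilon_i^2$ with probability $1-O(\epsilon)$. Its minimizer then lies in the unit ball. So $u$ is a tuple of candidates with probability $1-O(\epsilon)$.

In that case the output has risk above $\mathrm{Risk}_f(u)+\Delta^3\epsilon$ with probability at most $D^Re^{-\gamma\Delta^3\epsilon}=\epsilon$. Now apply (2). □

### C. Regret Analysis of RS-SC

Lemma 6 produces a good tuple for the true code, but the policy does not know which code is true. A wrong tuple may be so well adapted to the realized table that no single extra source appears useful. The challenge step shows that such a tuple is rarely accepted.

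**Lemma 7.** *Fix, independently of $f$, a set of live codes that contains $\psi^*$, and an anchor for each. Run steps 2–5 of Figure 1. With probability $1-O(\eta)$, the result satisfies $\mathbb P(\hat q\ne q^*)\le\zeta\rho/2$.*

*Proof.* All probes are valid by Lemma 3. By Lemma 6, with probability $1-O(\epsilon)$,

$$\mathbb P_\rho(x_{W^{\psi^*}}\ne z)\le\epsilon,\qquad \mathbb P_\rho(x_{V^{\psi^*}}\ne z)\le\tau(\epsilon).\tag{6}$$

*The true code is accepted.* Let $W=W^{\psi^*}$. For any indicator $e=e_{j,b}$,

$$|\mathrm{Rel}_f(W;j,b)|=\big|\mathbb E_\rho[(f(z)-f(x_W))(e-\mathbb E(e\mid x_W))]\big|\le\epsilon.$$

For any $W'$, (2) and (6) give

$$\mathrm{Risk}_f(W')-\mathrm{Risk}_f(W)\ge2\Delta^3(d(W',W)-\epsilon)-\epsilon.$$

Both tests therefore pass, whatever the challengers are.

*Bad tuples are rarely accepted.* Fix a live $\psi$ and a pair $(i,b)$. Put $e=e_{u_i,b}$, $h(w)=\mathbb I(w_i=b)$ and $f^{(k)}=f+ksh$. For $|k|\le2k_0$ these tables lie in $[0,1]^m$, because $2k_0s\le\Delta^2$. Given $f$, draw independent tuples $W_k\sim\mathcal W(f^{(k)})$, using the family of Lemma 6 for $\psi$.

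For $0\le k\le k_0$, let $\mathcal E_k$ be the event that all of the following hold:

$$\mathbb E_\rho\mathrm{Var}(e\mid x_{W_k})\ge\zeta',\tag{7}$$

$$|\mathrm{Rel}_{f^{(k)}}(W_k;u_i,b)|\le5\epsilon,\tag{8}$$

$$\mathrm{Risk}_{f^{(k)}}(W_l)-\mathrm{Risk}_{f^{(k)}}(W_k)\ge2\Delta^3d(W_k,W_l)-4\epsilon\quad\text{whenever }0<|l-k|\le k_0.\tag{9}$$

We claim that these events are disjoint. Suppose that $\mathcal E_k$ and $\mathcal E_l$ both occur, with $k<l$, and write $d=d(W_k,W_l)$. Add the two instances of (9). The left sides sum to

$$2(l-k)s\,\mathbb E_\rho[e(\psi(x_{W_l})-\psi(x_{W_k}))]\le2k_0sRd\le2\Delta^3d.$$

The right sides sum to $4\Delta^3d-8\epsilon$. Hence $d\le4\epsilon/\Delta^3$.

Next we show that $\mathrm{Rel}$ is Lipschitz in the tuple. For $f'\in[0,1]^m$,

$$\mathrm{Rel}_{f'}(S;u_i,b)=\mathbb E_\rho[f'(z)e]-\sum_v\frac{\alpha_v\beta_v}{p_v},$$

where $\alpha_v,\beta_v,p_v$ are the $\mathbb E_\rho$-integrals of $f'(z)$, $e$ and $1$ over $\{x_S=v\}$. On the cone $0\le\alpha,\beta\le p$, the partial derivatives of $\alpha\beta/p$ are at most 1 in absolute value. Changing $S$ from $W_l$ to $W_k$ moves each of the three vectors by at most $2Rd$ in $\ell_1$. It therefore changes $\mathrm{Rel}$ by at most $6Rd$.

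Using (7), linearity in the table, and then (8),

$$s\zeta'\le(l-k)s\,\mathbb E_\rho\mathrm{Var}(e\mid x_{W_k})=\mathrm{Rel}_{f^{(l)}}(W_k;u_i,b)-\mathrm{Rel}_{f^{(k)}}(W_k;u_i,b)\le10\epsilon+6Rd\le\frac{34R\epsilon}{\Delta^3}.$$

This contradicts the choice of $\epsilon$, and the claim follows.

The probability of $\mathcal E_k$ given $f$ is the same function of $f^{(k)}$ for every $k$. Shifting a unimodal density bounded by $\Delta^{-3}$ by an amount $t$ moves it by at most $t\Delta^{-3}$ in total variation. So the laws of $f$ and $f^{(k)}$ differ by at most $mk_0s\Delta^{-3}\le\eta$. By disjointness,

$$\Pr(\mathcal E_0)\le\frac1{k_0+1}+\eta\le2\eta.$$

We now return to the policy. Condition on the table and on a value of $V^{\psi^*}$ that satisfies (6). Consider the challenge runs with $\psi'=\psi^*$ and the pair $(i,b)$. Each response statistic integrates the response against a function bounded by 1. The measured response statistics of run $k$ are therefore within $2\tau(\epsilon)$ of those of $f^{(k)}$. These runs, and the run that produces $W^\psi$, use separate rounds. By Lemma 6(a), their joint law is within $O(k_0\epsilon)=O(\eta)$ of the law of $(W_k)_{|k|\le k_0}$.

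If $\psi$ is accepted, then (8) and (9) hold for these outputs with $k=0$. For (8), we use that replacing $V_i^{\psi^*}$ by $u_i$ changes $\mathrm{Rel}$ by at most $\tau(\epsilon)\le\epsilon$. So the probability that $\psi$ is accepted while $W^\psi$ satisfies (7) is $O(\eta)$.

*Decoding.* Take a union bound over the $O(1)$ choices of $(\psi,i,b)$. Any probability vector satisfies $1-\max_bp_b\le\sum_bp_b(1-p_b)$. So with probability $1-O(\eta)$,

$$\mathrm{err}(U)\le\sum_{i,b}\mathbb E\,\mathrm{Var}(e_{u_i,b}\mid x_U)\le4R^2M\zeta'\rho.$$

By (3), $\mathbb P(\hat q\ne q^*)=O(\zeta'\rho)$. This is at most $\zeta\rho/2$ when $c_2$ is small. □

**Theorem 1.** *(Regret with $R+1$ observations) Under Assumptions 1 and 2, for every source law $\mathbb D$, RS-SC observes at most $R+1$ sources per round. With probability at least $1-\delta$ over the table, the data and its own randomization,*

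$$\mathrm{Reg}_N\le C_0\,D\,\big(1+\ln(DMN)\big)^{C^R},$$

*where $C$ is an absolute constant and $C_0$ depends only on $K,M,R,\sigma,\delta$.*

*Proof.* Every round belongs to a probe, so the budget is respected. An epoch lasts at least $1/\rho$ rounds, so at most $1+\log_2N\le2\Lambda$ epochs start.

Lemma 7 needs anchors that are independent of $f$. For a code $\psi$ and a position $i$, let $d_j=\mathbb P(x_j\ne z_i^\psi)$. Define the *ideal* choice to be the first source in the random order with $d_j\le\theta$, if there is one. The ideal choices are independent of $f$. They form an anchor whenever all $R$ exist. They do exist for $\psi^*$, since there $d_{u_i}=0$.

When $\rho=1$, every source qualifies, and step 1 makes the ideal choices. Suppose that $\rho<1$ and that the epoch starts with $\mathbb P(\hat q\ne q^*)\le\zeta\rho$. Then $\mathrm{err}(U)\le\zeta\rho$, so the probes in step 1 are valid. Take their accuracy to be a small constant multiple of $\zeta$. By Lemma 2(i), every source with $d_j\le\theta-4\zeta\rho$ qualifies, and no source with $d_j>\theta+4\zeta\rho$ does.

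As a function of the threshold, the ideal choice changes only at the strict running minima of $d_j$ along the random order. Their expected number is at most $1+\ln D\le\Lambda$. Step 1 makes the ideal choice unless one of them lies within $4\zeta\rho$ of $\theta$. That event has probability at most $8\zeta\Lambda=8\eta$.

For each epoch, consider two bad events. The first is that $\theta$ is this close to a running minimum for some $(\psi,i)$. The second is that steps 2–5, run on fresh rounds from the ideal choices, fail to give the conclusion of Lemma 7. Both events are defined without reference to earlier epochs, and each has probability $O(\eta)$. For small $c_1$, their union over all epochs has probability at most $\delta/4$. Outside this union, induction shows that every epoch makes the ideal choices and that every probe is valid.

We have $1/\epsilon=O(\Lambda^{4})$, and an epoch makes $O(k_0)$ calls to SEARCH. By Lemmas 3 and 6, there are $D\,\mathrm{pl}(1)$ probes in total, each with inverse accuracy $\mathrm{pl}(1)$. By Lemma 2, the valid probes have total expected regret $D\,\mathrm{pl}(1)$. By Markov's inequality, their regret exceeds $4/\delta$ times this amount with probability at most $\delta/4$.

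Irregular tables and inaccurate probes account for the remaining $\delta/2$. □

### D. Lower Bounds

The next theorem shows that the extra observation, the factor $D$ and the smoothing are all needed.

**Theorem 2.** *(Lower bounds) Let $K=2$ and $D\ge2R$. For every policy, the following instances exist. All of them satisfy Assumption 1.*

*(i) If $B\le R$ and $N\ge D$, there is an instance with $M=2$ that satisfies Assumption 2 with $\sigma=0.1$, on which*
$$\mathrm{Reg}_N\ge\tfrac1{2400}\sqrt{DN/R}$$
*with probability at least $1/4$.*

*(ii) For any $B\ge1$, there is such an instance on which $\mathrm{Reg}_N\ge0.1\min(N,\lfloor D/(4B)\rfloor)$ with probability at least $1/2$.*

*(iii) If $R\le B\le D$, there is an instance with $M=4$ and a deterministic table on which*
$$\mathrm{Reg}_N\ge\frac14\min\Big(N,\Big\lfloor\tbinom DR\Big/\big(2\tbinom BR\big)\Big\rfloor\Big)$$
*with probability at least $1/2$. In this instance $|\mathbb E(y_a\mid x_j)-\mathbb Ey_a|\ge1/8$ for all $a$, $j$ and $x_j$.*

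*Proof.* Rewards are Bernoulli throughout.

(i) Label the actions $0$ and $1$. Draw $f_a(w)$ uniformly from $[0.6,0.7]$ if $a$ is the parity of $w$, and uniformly from $[0.3,0.4]$ otherwise. We may reveal the table to the policy.

Put $\lambda=\sqrt{D/(RN)}/240$. Sources $1,\dots,R-1$ are independent fair bits. The other $J=D-R+1\ge\max(2,D/2)$ sources and a hidden bit $x_0$ form a group that is independent of them. With probability $1-2\lambda$, all members of the group equal one fair bit. Otherwise they are independent fair bits. Let $P_j$ be the model with $z=(x_1,\dots,x_{R-1},x_j)$. The model $P_0$ serves only as a reference.

Call a round *complete* if $\mathcal O_n$ contains $1,\dots,R-1$. Under $P_j$, an incomplete round has regret at least $0.1$. A complete round that omits $j$ has regret at least $0.2\lambda$. Stop the process after $\lceil\lambda N\rceil$ incomplete rounds.

A round that omits $j$ has the same law under $P_0$ and $P_j$. In a round that contains $j$, the conditional reward means differ by at most $p=\mathbb P(x_0\ne x_j\mid x_{\mathcal O_n})$. The means lie in $[0.3,0.7]$, so the round contributes divergence at most $5\,\mathbb Ep^2$. This is $5\lambda^2$ in a complete round. In an incomplete round it is at most $5\,\mathbb Ep=5\lambda$.

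A complete round contains at most one member of the group, and an incomplete round contains at most $R$. Thus

$$\frac1J\sum_j\mathrm{KL}(P_0\,\|\,P_j)\le\frac{5(\lambda^2N+R\lambda\lceil\lambda N\rceil)}J\le\frac18.$$

Let $\mathcal A_j$ be the event that the process is not stopped and that more than $N/2$ rounds are complete and contain $j$. These events are disjoint. By Pinsker's inequality, the average of $P_j(\mathcal A_j)$ is at most $1/J+1/4\le3/4$. Outside $\mathcal A_j$, the regret under $P_j$ is at least $0.1\lambda N$.

(ii) Use the same construction with $\lambda=1/2$. Until $j$ is selected, $P_j$ agrees with $P_0$, and each round has regret at least $0.1$. At most $D/4\le J/2$ sources are selected in the first $\lfloor D/(4B)\rfloor$ rounds. Averaging over $j$ proves the claim.

(iii) Let $\omega_0,\dots,\omega_D$ be independent fair signs, and let $x_j=(\omega_0,\omega_j)$. For $a\in\{\pm1\}$ and a set $\mathcal R$ of $R$ sources, put

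$$\mathbb E(y_a\mid x)=\frac12+\frac{\omega_0}8+\frac a4\prod_{j\in\mathcal R}\omega_j.$$

The marginal gaps are at least $1/8$. Until a superset of $\mathcal R$ is selected, the observations have the law obtained by deleting the last term, and each round has regret $1/4$. One round covers at most $\binom BR$ choices of $\mathcal R$. Averaging over $\mathcal R$ proves the claim. □

The source law in (i) is correlated and depends on $N$. Part (i) therefore does not conflict with gap-dependent logarithmic bounds for independent sources.

## VI. Extension to Exactly R Observations

With the original budget $B=R$, Theorem 2(i) rules out polylogarithmic regret uniformly over source laws. The time needed to reach a fixed accuracy is still nearly linear in $D$.

**Theorem 3.** *Under Assumptions 1 and 2, for each $\epsilon\in(0,1/2]$ there is a policy with $B=R$ such that, for every $\mathbb D$, with probability at least $1-\delta$,*

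$$\mathrm{Reg}_N\le\epsilon N+C_0\,D\,\big((1+\ln(DM))/\epsilon\big)^{C^R}\quad\text{for all }N.$$

*The constants are of the same kind as in Theorem 1.*

*Proof.* The policy explores and then commits. For $R=1$, it estimates every $\mathbb E[y_ae_{j,b}]$ directly and commits to the best estimated rule.

Let $R\ge2$. Take $\Lambda=1+\ln(DM)$ and $\langle g,g'\rangle=\mathbb E[gg']$. Run S2 and S3 for each position, with $\mathcal N_i=[D]$, $\phi_{j,b}=e_{j,b}$ and $F=f(z)$. Use a small constant multiple of $\epsilon$ as the accuracy parameter. Each inner product involves at most two sources and is estimated by a sample mean.

By Lemmas 1, 4 and 5, as in the proof of Lemma 6(b), $u$ is a tuple of candidates with probability at least $1-\delta/2$. Each candidate $j$ for position $i$ has approximations $\hat e^i_{j,b}=\sum_t\alpha_te_{j_t,b_t}$ with $\|e_{j,b}-\hat e^i_{j,b}\|\le2\epsilon_i$ and $|\alpha|_1\le A_i$. Replacing the factors in increasing order of $i$ gives, for every tuple $S$ of candidates,

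$$\mathbb E\Big|\mathbb I(x_S=v)-\prod_i\hat e^i_{S_i,v_i}\Big|\le2R\epsilon_1.$$

The product is a combination of indicators $\mathbb I(x_{S'}=v')$, where $S'$ is a tuple of sources drawn in S2. There are $\mathrm{pl}(1/\epsilon)$ such indicators, and each involves at most $R$ sources. Estimate $\mathbb E[y_a\mathbb I(x_{S'}=v')]$ for all of them and for all actions. This gives every $\mathbb E[y_a\mathbb I(x_S=v)]$ to within $\epsilon/(2m)$.

Commit to the tuple of candidates and the action rule with the largest estimated reward. Since $u$ is among these tuples, the chosen rule is $\epsilon$-optimal. By Hoeffding's inequality, $D\,\mathrm{pl}(1/\epsilon)$ rounds make all the sample means accurate with probability at least $1-\delta/2$. □

## VII. Conclusion and Future Work

For smoothed rewards and fixed $R,M,K,\sigma,\delta$, arbitrary dependence among the sources is compatible with regret $D\,\mathrm{polylog}(DN)$. The smallest budget for which this holds uniformly over source laws is $R+1$. For $N\ge D$, the dependence on $D$ is optimal up to logarithmic factors.

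The result concerns rates, and RS-SC is not a practical algorithm. It enumerates all codes, its logarithmic exponent is exponential in $R$, and step S5 may score $D^R$ tuples, although it does not sample them. The guarantee holds with high probability and does not bound the expected regret.

Two questions remain open. One is whether the regret can be made polynomial in $M^R$. The other is the exact rate for $B=R$, which lies between Theorem 2(i) and Theorem 3.

## References

O. Atan and M. van der Schaar. Discover relevant sources: A multi-armed bandit approach. Manuscript, University of California, Los Angeles, n.d.

O. Atan and M. van der Schaar. Data-driven online decision making with costly information acquisition. arXiv:1602.03600, 2016.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *Journal of Computer and System Sciences*, 56(3), 1998.

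A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97, 1997.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2), 2005.

N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Efficient learning with partially observed attributes. *Journal of Machine Learning Research*, 12, 2011.

G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

D. Foster, S. Kale, and H. Karloff. Online sparse linear regression. In *COLT*, 2016.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. In *STOC*, 2022.

A. T. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. I. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 5, 2004.

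F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3), 2004.

C. Tekin and M. van der Schaar. Discovering, learning and exploiting relevance. In *NIPS*, 2014.

E. Turgay, C. Bulucu, and C. Tekin. Exploiting relevance for online decision-making in high-dimensions. arXiv:1907.00783, 2019.

H. Zou, T. Hastie, and R. Tibshirani. On the "degrees of freedom" of the lasso. *Annals of Statistics*, 35(5), 2007.
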